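# REFITTING THE k-NEAREST NEIGHBOR ESTIMATOR IN FUNCTIONAL REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a covariate $X$ in an infinite dimensional separable Hilbert space and a response $Y$ in $[0,1]$. A known weakly consistent estimator of the regression function applies the $k$-nearest neighbor method to $d$ coefficients of $X$. It selects $(d,k)$ on $m$ validation observations with a penalty $\lambda_d/\sqrt m$, and then discards these observations. We determine when they can be put back. We keep the assumptions of the known consistency theorem and take the penalty nondecreasing, of at most polynomial growth. The estimator refitted on all $n$ observations is then weakly consistent for every distribution if and only if, for some $\varepsilon>0$, the number of dimensions with $\lambda_d\le\varepsilon\sqrt m$ is eventually bounded by a power of $n/m$. Otherwise there are noiseless distributions for which its risk along a subsequence is arbitrarily close to 1, the largest possible value.

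## 1 Introduction

A common way to predict a scalar from a curve is to keep finitely many coefficients of the curve and apply a finite dimensional method. The number of coefficients and the smoothing parameter are chosen on a validation set. Biau, Bunea, and Wegkamp [3] proved that this strategy is consistent for nearest neighbor classification, and Laloë [12] did so for regression with bounded responses. Fromont and Tuleau [8] recommended lighter penalties on the dimension. Some such device is needed, because the ordinary nearest neighbor rule can be inconsistent in a Hilbert space. On this point see Cérou and Guyader [5], Collins, Kumari, and Pestov [6], and the recent account by Györfi, Pestov, Walk, and Weiss [10].

The estimator of [12] averages training responses only. The obvious improvement, routinely made in practice, is to keep the selected parameters and refit on the whole sample. In a fixed dimension, choosing the number of neighbors by leave-one-out cross-validation is known to be sound (Györfi, Kohler, Krzyżak, and Walk [9, Chapter 8], Azadkia [1]). Ram, Gray, Samulowitz, and Bramble [14] study the error due to not refitting after a hold-out selection, and propose heuristics for deciding whether to refit. These works do not say whether refitting preserves consistency when the dimension is selected from an infinite list, and we know of no earlier answer.

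In this paper we give a necessary and sufficient condition, under the assumptions of [12] and for nondecreasing penalties of at most polynomial growth. The condition links the penalty $\lambda_d$ to the size $m$ of the validation set. With $\lambda_d=d$, one may put back $n^{0.99}$ observations, but not $n/\ln n$. With $\lambda_d=\sqrt{\ln d}$, no split allowed in [12] is safe. For instance, putting back only $(\ln n)^2$ observations can raise the risk from nearly 0 to nearly 1, for one fixed distribution and infinitely many $n$.

The counterexample borrows a geometric idea going back to Preiss [13] and used in [5, 6]: in high dimension, a few central points can be the nearest neighbors of all the others. Validation normally detects the dimensions in which such points are misleading. We construct a distribution for which it instead prefers a dimension whose misleading points all belong to the validation set.

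Section 2.1 fixes the notation. Section 2.2 defines the refitted estimator and states the results. The proofs are in Section 3.

## 2 Consistent refitting

### 2.1 Notation

Let $\mathcal H$ be an infinite dimensional separable Hilbert space with orthonormal basis $(\phi_j)_{j\ge1}$. We write $x^{(d)}$ for the projection of $x$ onto $\mathcal H^{(d)}=\operatorname{span}(\phi_1,\dots,\phi_d)$. The pair $(X,Y)$ has distribution $\rho$ on $\mathcal H\times[0,1]$, with first marginal $\rho_X$, and $f_\rho(x)=\mathbb E[Y\mid X=x]$. For $y\in[0,1]$, set $y^*=1$ if $y\le1/2$ and $y^*=0$ otherwise. Thus $y^*$ is a worst possible prediction of $y$.

The data $(X_i,Y_i)_{1\le i\le n}$ are independent copies of $(X,Y)$, independent of $(X,Y)$. The first $\ell$ form the training set and the last $m=n-\ell$ form the validation set. Throughout, the split and the penalty satisfy

$$
0\le\lambda_1\le\lambda_2\le\cdots,\qquad \Delta:=\sum_{d\ge1}e^{-2\lambda_d^2}<\infty,\qquad \ell\to\infty,\qquad \frac{\ln\ell}{m}\to0. \tag{1}
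$$

Apart from monotonicity, these are the assumptions of [12]. They imply $\lambda_d\to\infty$ and $\ln n=o(m)$. Finally, put

$$
D_n(\varepsilon)=\#\{d\ge1:\lambda_d\le\varepsilon\sqrt m\}.
$$

### 2.2 k-nearest neighbor on the whole sample

Let $f_{\ell,k,d}(x)$ be the mean response of the $k$ training points for which $\|X_i^{(d)}-x^{(d)}\|$ is smallest. Distance ties go to the smaller index. Define $f_{n,k,d}$ in the same way from all $n$ points. The parameters are any measurable choice of

$$
(\hat d,\hat k)\in\underset{d\ge1,\ 1\le k\le\ell}{\arg\min}\left[\hat L(k,d)+\frac{\lambda_d}{\sqrt m}\right],\qquad
\hat L(k,d)=\frac1m\sum_{i>\ell}\big(Y_i-f_{\ell,k,d}(X_i)\big)^2. \tag{2}
$$

Laloë [12, Theorem 2.1] proved that, under (1), the estimator $\hat f_n=f_{\ell,\hat k,\hat d}$ satisfies

$$
\mathbb E\int(\hat f_n-f_\rho)^2\,d\rho_X\to0\quad\text{for every }\rho\text{ on }\mathcal H\times[0,1]. \tag{3}
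$$

We call property (3) *universal consistency*. Our object is the refitted estimator

$$
\tilde f_n=f_{n,\hat k,\hat d}.
$$

The first result says that adding the validation set has little effect, simultaneously in polynomially many dimensions.

**Proposition 2.1** *Suppose that $m/n\to0$. Then, for every $\rho$ on $\mathcal H\times[0,1]$ and every $C>0$,*

$$
\mathbb E\max_{d\le(n/m)^C,\ k\le\ell}\ \int|f_{n,k,d}-f_{\ell,k,d}|\,d\rho_X\to0 .
$$

In particular, if $X$ lies in some $\mathcal H^{(D)}$, then $m/n\to0$ suffices for the consistency of $\tilde f_n$. In general, the proposition suggests the following condition:

$$
\text{there exist }\varepsilon,C>0\text{ such that }D_n(\varepsilon)\le(n/m)^C\text{ for all large }n. \tag{4}
$$

**Theorem 2.1** *Assume (1).*

*(i) If (4) holds, then $\tilde f_n$ is universally consistent.*

*(ii) Suppose that (4) fails and that $\lambda_d=O(d^\beta)$ for some $\beta>0$. Let $\eta\in(0,1)$. There exist a compactly supported $\rho$ on $\mathcal H\times[0,1]$, with $Y=f_\rho(X)$ a.s., and integers $n_1<n_2<\cdots$ such that, along $n=n_\nu$,*

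$$
\mathbb P\{\hat k=1\}\to1\qquad\text{and}\qquad\max_{k\le\nu}\big|f_{n,k,\hat d}(X)-Y^*\big|\to0\ \text{ in probability}. \tag{5}
$$

*Moreover,*

$$
\limsup_{n\to\infty}\ \mathbb E\int(\tilde f_n-f_\rho)^2\,d\rho_X\ge1-\eta .
$$

*Both parts hold whichever minimizer is chosen in (2).*

**Corollary 2.1** *Assume (1), and let $A>0$.*

- *If $\lambda_d=Ad^\alpha$ with $\alpha>0$, then $\tilde f_n$ is universally consistent if and only if $m=O(n^{1-c})$ for some $c>0$.*
- *If $\lambda_d=A(\ln d)^\alpha$ with $\alpha>1/2$, then $\tilde f_n$ is universally consistent if and only if $m=O((\ln n)^{2\alpha})$.*
- *If $\lambda_d=O(\sqrt{\ln d})$, then $\tilde f_n$ is not universally consistent.*

The last case is that of the lightest admissible penalties, since (1) forces $2\lambda_d^2\ge\ln(d/\Delta)$.

In practice one may replace $\hat k$ by $\lfloor\hat kn/\ell\rfloor$ when refitting. For splits with $m=O(\ell)$, this changes none of the conclusions. Indeed, (4) implies $n/\ell\to1$, and $|f_{n,k,d}-f_{n,k',d}|\le1-k/k'$ for $k\le k'$. In the other direction, (5) shows that multiplying $\hat k$ by a bounded factor does not help.

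## 3 Proof

We use Chernoff's bound in the following form. Let $Z$ be a sum of independent $[0,1]$-valued variables, or of draws without replacement from a list of numbers in $[0,1]$ (Hoeffding [11, Theorems 1 and 4]). If $\mathbb EZ\le\mu$, then

$$
\mathbb P\{Z\ge v\}\le(e\mu/v)^v\quad\text{for all }v>0. \tag{6}
$$

**Proof of Proposition 2.1** Put $p=m/n$, fix $\delta\in(0,1)$, and let $r=\lceil(C+1)/\delta\rceil$. Let $V_{k,d}(x)$ be the number of validation points among the $k$ neighbors used by $f_{n,k,d}(x)$. The other neighbors are also used by $f_{\ell,k,d}(x)$. Hence, as in the stability arguments of Devroye and Wagner [7],

$$
|f_{n,k,d}-f_{\ell,k,d}|\le V_{k,d}/k .
$$

Validation points have the largest indices, so breaking distance ties uniformly at random can only increase $V_{k,d}(x)$.

*Large $k$.* With random tie-breaking, the indices of the $k$ neighbors form a uniform $k$-subset of $\{1,\dots,n\}$. Thus (6) gives $\mathbb P\{V_{k,d}(x)\ge\delta k\}\le(ep/\delta)^{\delta k}$, and

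$$
\mathbb E\max_{d\le p^{-C},\ r<k\le\ell}\int\frac{V_{k,d}}k\,d\rho_X\le\delta+p^{-C}\sum_{k>r}(ep/\delta)^{\delta k}=\delta+O(p). \tag{7}
$$

*Small $k$.* Given the data, let $a_{i,d}(x)$ be the probability, under random tie-breaking, that $X_i$ is among the $r$ nearest neighbors of $x$ in dimension $d$. Put $w_{i,d}=\int a_{i,d}\,d\rho_X$. Then $\sum_{i\le n}w_{i,d}=r$, and for $k\le r$,

$$
\int\frac{V_{k,d}}k\,d\rho_X\le\sum_{i>\ell}w_{i,d}. \tag{8}
$$

We claim that

$$
\sup_{d\ge1}\max_{i\le n}w_{i,d}\to0\quad\text{in probability}. \tag{9}
$$

Set $A_n(x,x')=\sup_d\sum_ia_{i,d}(x)a_{i,d}(x')\le r$. Since $\sup_d\sum_iw_{i,d}^2\le\iint A_n\,d\rho_X\,d\rho_X$, it suffices to show that $A_n(x,x')\to0$ a.s. for almost every pair $(x,x')$.

Let $j\in\{0,1,\dots,\infty\}$ be the number of initial coordinates on which $x$ and $x'$ agree, with the conventions $x^{(0)}=0$ and $x^{(\infty)}=x$. For almost every pair, both points lie in the support of $\rho_X$ and $\mathbb P\{X^{(j)}=x^{(j)}\}>0$. The second fact follows from Fubini's theorem, applied to each of the countably many values of $j$.

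For $d>j$, we have $\|x^{(d)}-x'^{(d)}\|\ge|\langle x-x',\phi_{j+1}\rangle|>0$. The distances from $x$ and $x'$ to their $r$-th neighbors in dimension $d$ are at most the corresponding distances in $\mathcal H$, which tend to 0 a.s. For large $n$, the sum in $A_n$ therefore vanishes for all $d>j$.

For $d\le j$, at least $T_n=\#\{i\le n:X_i^{(j)}=x^{(j)}\}$ projected observations equal $x^{(d)}=x'^{(d)}$. The sum is then at most $r^2/T_n$ as soon as $T_n\ge r$, and $T_n\to\infty$ a.s. This proves (9).

Now condition on the unordered sample. This determines the event that all $w_{i,d}\le1/r$, and it makes the right side of (8) a sum of $m$ draws without replacement, with mean $rp$. On that event, (6) applied to the numbers $rw_{i,d}$ shows that $\sum_{i>\ell}w_{i,d}\ge\delta$ for some $d\le p^{-C}$ with conditional probability at most

$$
p^{-C}(erp/\delta)^{\delta r}=O(p).
$$

Together with (7), (8) and (9), this bounds the upper limit of the expectation in the proposition by $2\delta$. $\square$

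The proof of Theorem 2.1 requires two lemmas.

**Lemma 3.1** *For every $\rho$, we have $\lambda_{\hat d}/\sqrt m\to0$ in probability.*

**Proof of Lemma 3.1** Let $J(k,d)=\int|f_{\ell,k,d}-f_\rho|\,d\rho_X$, and let $\hat J(k,d)$ be the corresponding mean over the validation set. If $\hat L_*$ denotes the validation error of $f_\rho$, then $|\hat L(k,d)-\hat L_*|\le2\hat J(k,d)$.

Fix $t>0$ and choose $\alpha>0$ with $(e\alpha/t)^t\le e^{-9}$. For large $n$, comparison with $d=1$ in (2) gives $\hat d\le D_n(2)\le\Delta e^{8m}$. Apply (6) conditionally on the training set. With probability at least $1-\Delta\ell e^{-m}\to1$, every pair with $d\le D_n(2)$ and $J(k,d)\le\alpha$ has $\hat J(k,d)\le t$.

By (3), $J(\hat k,\hat d)\le\alpha$ with probability tending to 1. The same is true of $J(\lceil\sqrt\ell\rceil,d_0)$ for a large fixed $d_0$. Indeed, $\mathbb E[Y\mid X^{(d)}]\to f_\rho(X)$ in $L^2$ by martingale convergence. In a fixed dimension, the $k$-nearest neighbor estimator is $L^2$-consistent for bounded responses when $k\to\infty$ and $k/\ell\to0$ (Stone's theorem, see [4, Chapter 10]).

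Comparing these two pairs in (2) gives $\lambda_{\hat d}/\sqrt m\le4t+\lambda_{d_0}/\sqrt m$ with probability tending to 1. $\square$

Call a pair $(X,Y)$ *simple* if it takes finitely many values in some $\mathcal H^{(D)}\times[0,1]$ and $Y$ is a function of $X$. The next lemma perturbs a simple pair so that refitting fails at one sample size.

**Lemma 3.2** *Make the assumptions of Theorem 2.1 (ii). Let $(X^\circ,Y^\circ)$ be simple, with $X^\circ\in\mathcal H^{(D)}$. Let $\delta\in(0,1)$ and let $K\ge1$ be an integer. There exist $n\ge K$ and, on an extension of the probability space, a simple pair $(X,Y)$ with*

$$
X^{(D)}=X^\circ,\qquad\|X-X^\circ\|\le\delta,\qquad\mathbb P\{Y\ne Y^\circ\}\le\delta,
$$

*for which the following holds. For a sample of size $n$ from the law of $(X,Y)$, with probability at least $1-\delta$, every minimizer in (2) satisfies*

$$
\hat k=1\qquad\text{and}\qquad\max_{k\le K}|f_{n,k,\hat d}(X)-Y^*|\le\delta. \tag{10}
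$$

**Proof of Lemma 3.2** We create $N$ competing dimensions. In each of them, predictions come from a few central points, the *guards*. Their responses are slightly biased, so as to cancel the differences between the penalties to within a small fraction of $1/m$. A single validation point can then decide the selection. Other rare points, the *intruders*, are well predicted only in the dimensions where they are central. Once they are put back in the sample, they mislead almost every prediction in those dimensions.

Call the values $a$ of $X^\circ$ *classes*, and let $\theta>0$ be the smallest class probability. Let $y_{a,0}$ be the value of $Y^\circ$ on class $a$, and let $y_{a,1}=y_{a,0}^*$. Then $|y_{a,1}-y_{a,0}|\ge1/2$.

*Step 1: Parameters.* Fix the constants

$$
\varepsilon=\frac{\theta\delta}{5000},\qquad M=\frac{32K}{\theta^2\delta},\qquad B=\frac{16M}\delta .
$$

Since (4) fails, $D_n:=D_n(\varepsilon)>(n/m)^{4B}$ along a subsequence. Passing to a further subsequence, we may assume that $m/\ell$ is bounded (case I) or tends to infinity (case II). All limits below are taken along this subsequence, and $n$ is large.

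The growth assumption gives $m=O(D_n^{2\beta})$. As $n/m\le D_n$, it follows that $\ln n=O(\ln D_n)$. Put

$$
q=\lceil24\ln n\rceil,\qquad g=(\ln\min(\ell,m))^2,\qquad h=\frac1{100m}.
$$

In case I, let $u=m/(2n)$ and $N=\lceil B(e/u)^B\rceil$. In case II, let $u=1$ and $N=1$. In both cases $N=O(D_n^{1/4})$ and $N=O(n^B)$.

The interval $(D,D_n]$ contains $\lfloor(D_n-D)/(N(q+2))\rfloor$ disjoint windows of $N(q+2)$ consecutive integers. On this interval $\lambda_d/\sqrt m$ is nondecreasing with values in $[0,\varepsilon]$. It therefore varies by $O(Nq/D_n)$ on some window $(d_0,d_0+N(q+2)]$. For $1\le j\le N$, set

$$
d_j=d_0+j(q+2),\qquad p_j=\lambda_{d_j}/\sqrt m,\qquad\tau=p_N-p_1 .
$$

Then $\tau Ng=O(N^2qg/D_n)\to0$, and $\tau=0$ in case II. Define

$$
s_j=\Big(\tau+h+h\big\lfloor(p_N-p_j)/h\big\rfloor\Big)^{1/2},\qquad\omega=\tau+h+p_N,\qquad c=2\sqrt{\tau+h}.
$$

We have $c\to0$, so we may assume $c\le\min(\delta,1/8)$. Moreover,

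$$
\omega-h\le s_j^2+p_j\le\omega\le\varepsilon+o(1),\qquad c/2\le s_j\le c/\sqrt2 . \tag{11}
$$

Let $S$ be the set of distinct values of the $s_j$. Since $|S|\le N$ and $|S|-1\le\tau/h$, we have $(|S|-1)^2\le100m\tau N=o(m)$. Consequently, in both cases,

$$
\gamma:=\frac Mm+\frac{2g|S|}\ell\to0,\qquad\gamma mc^2=\frac\gamma{25}+4\tau\Big(M+\frac{2g|S|m}\ell\Big)\to0. \tag{12}
$$

*Step 2: The distribution.* Let $\zeta=cn^{-8}$. Independently of its class $a$, a point receives a type, a *side* $b\in\{0,1\}$ and an *offset* $t\in[0,c]$.

- With probability $M/m$, it is an *intruder*, with $b=1$ and $t=c$.
- For each $(s,b)\in S\times\{0,1\}$, with probability $g/\ell$, it is an *$(s,b)$-guard*. Its offset is $t=s+\zeta W$, with $W$ uniform on $\{1,\dots,n^3\}$.
- Otherwise it is *ordinary*. Then $t=0$, and $b=1$ with conditional probability $\delta/4$.

The response $Y$ lies at distance $t$ from $y_{a,b}$, in the direction of $y_{a,1-b}$. Thus $\mathbb P\{Y\ne Y^\circ\}\le\gamma+\delta/4\le\delta$.

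A guard is *$j$-active* if $s=s_j$. An intruder is $j$-active with probability $u$, independently for $j=1,\dots,N$. Ordinary points are never active. The *position* $P_j$ of a point is given by the table.

| Point | $P_j$ |
|---|---|
| ordinary point, or guard that is not $j$-active | $4b$ |
| $j$-active guard of side 0 | $-3-t$ |
| $j$-active guard of side 1 | $4+t$ |
| intruder that is not $j$-active | $0$ |
| $j$-active intruder | $2$ |

Independently of all this, draw $U$ uniform on $[0,1]$ and $\xi$ uniform on the unit sphere of $\mathbb R^q$. Put $\xi_j=0$ if the point is $j$-active, and $\xi_j=\xi$ otherwise. The first $D$ coordinates of $X$ are those of $X^\circ$. For a small $z>0$, the $q+2$ coordinates in the block $(d_{j-1},d_j]$ are

$$
z^{3(N-j)}\,\big(z^3U,\ z\xi_j,\ z^2P_j\big).
$$

All other coordinates are zero for now.

Consider the $n$ sample points and the test point $X$. Their variables $U$ have distinct mutual distances a.s. Expand squared distances in powers of $z$. For fixed $n$, with probability tending to 1 as $z\to0$, the neighbors of each of these points in each dimension $d\in(d_{j-1},d_j]$ are strictly ordered, lexicographically, by the keys

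$$
\|a-a'\|,\qquad\|\xi_j-\xi_j'\|,\qquad|P_j-P_j'|,\qquad|U-U'|. \tag{13}
$$

Here only coordinates of index at most $d$ are used. In particular, the third key is present only when $d=d_j$. For $d>d_N$ the order is the one at $d_N$, and for $d\le d_0$ it depends only on classes and indices.

In Steps 3 to 6 we *define* the neighbors by this limiting order. We return to $z>0$ in Step 7.

*Step 3: A good event.* With probability tending to 1, the following statements hold, with deterministic $o(\cdot)$ terms.

(a) The vectors $\xi$ of the $n+1$ points are at mutual distances greater than 1, and the guards have distinct values of $W$.

(b) The training set has $o(\ell)$ non-ordinary points. The number $m'$ of non-ordinary validation points satisfies $m'=o(m)$ and $m'c^2=o(1)$. Each class has at least $\theta\ell/2$ training points, and at least $\theta\delta m/8$ ordinary validation points of each side.

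(c) For all $a,s,b$, the training set has between 1 and $3g$ $(s,b)$-guards of class $a$.

For (a), use a union bound and the spherical cap estimate $\mathbb P\{\langle\xi,\xi'\rangle\ge1/2\}\le e^{-q/8}\le n^{-3}$ [2, Lemma 2.2]. Statement (b) follows from (12), Markov's inequality and Chebyshev's inequality. By (6), statement (c) fails with probability at most $2|S|\theta^{-1}\big(e^{-\theta g}+(e/3)^{3g}\big)$. This tends to 0, since $|S|\le m$ and $g\sim(\ln m)^2$ in case I, while $|S|=1$ in case II.

Call $j$ *perfect* if all validation intruders are $j$-active and no training intruder is. With probability at least $1-\delta/2$ we also have:

(d) Each class has at least $K$ validation intruders, and some $j$ is perfect.

Indeed, the number of validation intruders in a class is binomial with mean at least $M\theta\ge2K$. By Chebyshev's inequality, the first assertion fails with probability at most $4/(M\theta^2)\le\delta/8$.

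In case II, the mean number of training intruders is $M\ell/m\to0$, so $j=1$ is perfect with probability tending to 1. In case I, Markov's inequality shows that, with probability at least $1-\delta/8$, there are at most $B$ validation intruders and at most $B\ell/m$ training intruders. Given such types, the indices $j$ are perfect independently, each with probability at least

$$
u^B(1-u)^{B\ell/m}\ge u^Be^{-2uB\ell/m}\ge(u/e)^B.
$$

The probability that none is perfect is at most $e^{-B}\le\delta/8$.

*Step 4: Eliminating most candidates.* Say that $d$ has *index $j$* if $d=d_j$ with $1\le j\le N$, or if $d>d_N$ and $j=N$. Call $(d,k)$ *regular* if $d$ has an index $j$ and every class contains at least $k$ training points that are $j$-active. We show that, with probability tending to 1:

(e) Every pair that is not regular has $\hat L(k,d)\ge2\varepsilon$.

Condition on a training set satisfying its part of (a) and (b), and fix a pair that is not regular. If $d$ has index $j$, choose a class $a$ with fewer than $k$ training points that are $j$-active. Otherwise choose any class.

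Consider a new ordinary point of class $a$. With probability at least $1/2$, the distances from its vector $\xi$ to those of the training points are distinct and greater than 1. Fix such a $\xi$, fix $U$, and compare the predictions for $b=0$ and $b=1$.

If $d$ has no index, the position plays no role and the two predictions agree. If $d$ has index $j$, changing $b$ can only permute $j$-active points, because no other points tie on the first two keys of (13). There are then two possibilities.

- If $k$ is at most the number of training points of class $a$, the $k$ neighbors include all active points of that class and no other active point. The predictions again agree.
- Otherwise $k\ge\theta\ell/2$, and the predictions differ by at most $o(\ell)/k\le1/4$.

The two responses differ by at least $1/2$, so the error is at least $1/8$ for one of the two sides. Hence the validation points have error at least $1/8$ independently, each with probability at least $\theta\cdot\frac12\cdot\frac12\cdot\frac\delta4$. By Hoeffding's inequality,

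$$
\hat L(k,d)\ge\frac1{64}\cdot\frac{\theta\delta}{32}\ge2\varepsilon
$$

except with probability at most $\exp(-2m(\theta\delta/32)^2)$. There are at most $\ell(D+N(q+2))=n^{O(1)}$ distinct estimators, and $\ln n=o(m)$. A union bound proves (e).

*Step 5: The selected dimension has a perfect index.* From now on, assume (a) to (e). By (a) and (13), in a dimension of index $j$, every point ranks the $j$-active points of its own class first, in order of $|P_j-P_j'|$.

Let $(d,k)$ be regular, with index $j$. In class $a$, the responses of the active points lie between $y_{a,0}$ and $y_{a,1}$, at distance at least $s_j$ from both. The same is then true of the predictions. Writing $e_i=|Y_i-f_{\ell,k,d}(X_i)|$, we see that all terms of

$$
R(k,d)=\sum_{i>\ell,\ \text{ordinary}}(e_i^2-s_j^2)+\sum_{i>\ell,\ \text{not ordinary}}e_i^2
$$

are nonnegative. By (11) and (b),

$$
m\Big[\hat L(k,d)+\frac{\lambda_d}{\sqrt m}\Big]\ge(m-m')s_j^2+mp_j+R(k,d)\ge m\omega-\frac1{100}-o(1)+R(k,d). \tag{14}
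$$

Next let $j$ be perfect, and take $k=1$. The active training points are all guards. By (c) and the table, each validation point is predicted by an active guard of its own class and side. All errors are then at most $c$, and ordinary points have $e_i^2\le(s_j+\zeta n^3)^2\le s_j^2+h$. Therefore

$$
m\big[\hat L(1,d_j)+p_j\big]\le m\omega+\frac1{100}+o(1). \tag{15}
$$

Now let $(d,k)$ be any minimizer in (2). By (e), (11) and (15), it is regular. Denote its index by $j$. By (14) and (15), $R(k,d)\le1/40$.

An ordinary validation point of side 0 has position 0. Among the active training points of its class, it ranks the intruders first, then the guards of side 0, then the guards of side 1. Suppose that its $k$ neighbors include a point of side 1. By (c), such points then form a fraction at least $1/(3g+1)$ of these neighbors. Their responses are at distance at least $1/2-c\ge s_j+1/4$ from $y_{a,0}$, so

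$$
e_i\ge s_j+\frac1{4(3g+1)}.
$$

The same bound holds for every ordinary validation point of that class and side. Hence $R(k,d)\ge\theta\delta m/(128(3g+1)^2)\to\infty$, a contradiction.

Thus no training intruder is $j$-active, and every class has at least $k$ active training guards of side 0. The same argument, applied at position 4, now shows that every class has at least $k$ active training guards of side 1.

A validation intruder that is not $j$-active would have position 0, and would be predicted by guards of side 0. It would contribute at least $(1/2-2c)^2\ge1/16$ to $R(k,d)$, which is impossible. So $j$ is perfect.

*Step 6: The selected number of neighbors is 1.* Suppose that this minimizer has $k\ge2$. Fix a class $a$ and a side $b$. Let $G$ be the set of validation points of that class and side, excluding the active guards. Since $j$ is perfect, the points of $G$ have position 0 if $b=0$, and position 2 or 4 if $b=1$. They all rank the active training guards of class $a$ and side $b$ first, by increasing offset.

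Let $t_k$ be the mean of the $k$ smallest of these offsets, and let $\bar t$ be the mean offset in $G$. We have $t_k-t_1\ge\zeta/2$ by (a), $t_1\ge c/2$ by (11), and $\bar t\le c/4$ by (b). Replacing $k$ by 1 thus reduces the sum of squared errors on each such $G$ by

$$
|G|\,(t_k-t_1)(t_k+t_1-2\bar t)\ge\zeta c/4 .
$$

The remaining validation points are active guards. With one neighbor, their squared errors total at most $n(\zeta n^3)^2=\zeta c/n<\zeta c/4$. So $(d,1)$ is strictly better than $(d,k)$, a contradiction.

*Step 7: Conclusion.* With probability at least $1-\delta/4-o(1)$, the test point is ordinary and of side 0, so that $Y^*=y_{a,1}$. In a dimension with a perfect index, its first neighbors in the *whole* sample are the validation intruders of its class. There are at least $K$ of them, and their responses are within $c\le\delta$ of $Y^*$. For the limiting order, (10) therefore holds with probability at least $1-3\delta/4-o(1)$.

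Fix $n\ge K$ for which this probability exceeds $1-\delta$. Take $z$ small, and then round $U$ and $\xi$ to fine finite grids. With probability as close to 1 as we wish, the finitely many strict inequalities describing the order (13) hold for the actual distances. We may also ensure that $\|X-X^\circ\|\le\delta/2$.

Finally, add $(\delta/2)Y\phi_{d'}$ to $X$, where $d'>d_N$ and $\lambda_{d'}>\lambda_1+\sqrt m$. No dimension $d\ge d'$ can be selected, so (10) is unaffected. The pair $(X,Y)$ is now simple and has all the required properties. $\square$

**Proof of Theorem 2.1** (i) Since $D_n(\varepsilon)\to\infty$, condition (4) implies $m/n\to0$. By Lemma 3.1, $\hat d\le D_n(\varepsilon)\le(n/m)^C$ with probability tending to 1. Proposition 2.1 then gives $\mathbb E\int|\tilde f_n-\hat f_n|\,d\rho_X\to0$. All functions take values in $[0,1]$, so the result follows from (3).

(ii) Start from $(X^{[0]},Y^{[0]})=(0,0)$, $n_0=0$ and $E_0=1$. For $\nu\ge1$, apply Lemma 3.2 to $(X^{[\nu-1]},Y^{[\nu-1]})$ with

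$$
D=E_{\nu-1},\qquad K=n_{\nu-1}+\nu,\qquad\delta=\delta_\nu:=\frac{\eta2^{-\nu}}{n_{\nu-1}+1}.
$$

This yields $n_\nu>n_{\nu-1}$ and a simple pair $(X^{[\nu]},Y^{[\nu]})$. Choose $E_\nu>E_{\nu-1}$ such that $X^{[\nu]}\in\mathcal H^{(E_\nu)}$ and $\lambda_{E_\nu}>\lambda_1+\sqrt{n_\nu}$. At sample size $n_\nu$, no dimension beyond $E_\nu$ can be selected, whatever the data.

The variables $X^{[\nu]}$ take finitely many values and converge uniformly. Their limit $X$ is therefore compactly supported, and $X^{(E_\nu)}=X^{[\nu]}$. By the Borel–Cantelli lemma, $Y^{[\nu]}$ is a.s. eventually equal to a limit $Y$. Each $Y^{[\nu]}$ is a measurable function of $X$, so $Y=f_\rho(X)$ a.s. Furthermore,

$$
\mathbb P\{Y\ne Y^{[\nu]}\}\le\sum_{i>\nu}\delta_i\le\frac{\eta2^{-\nu}}{n_\nu+1}. \tag{16}
$$

Take $n_\nu+1$ independent copies of the whole construction. With probability at least $1-2^{-\nu}$, the copies of $(X,Y)$ and of $(X^{[\nu]},Y^{[\nu]})$ have the same responses and the same first $E_\nu$ coordinates. They then have the same minimizers in (2) and the same refitted predictions. Hence (5) follows from (10).

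Finally, (16) with $\nu=0$ gives $\mathbb P\{Y=0\}\ge1-\eta$, and $|Y^*-f_\rho(X)|=1$ a.s. on this event. Together with (5), this proves the lower bound on the risk. $\square$

**Proof of Corollary 2.1** All three penalties grow at most polynomially, so universal consistency is equivalent to (4). In the first case, $D_n(\varepsilon)$ is of order $m^{1/(2\alpha)}$, and (4) says that $m$ is bounded by a power of $n/m$. In the second case, $\ln D_n(\varepsilon)$ is of order $m^{1/(2\alpha)}$, and (4) says that $m^{1/(2\alpha)}=O(\ln(n/m))$. These are the stated conditions. In the third case, $\ln D_n(\varepsilon)$ is at least a positive multiple of $m$ for large $n$. Then (4) would force $m=O(\ln n)$, contrary to (1). $\square$
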